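\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}

\def\Rset{\mathbb{R}}
\def\Nset{\mathbb{N}}
\def\Zset{\mathbb{Z}}
\def\eps{\varepsilon}
\def\proof{\noindent\mbox{\bf{Proof}\ }}
\def\qed{\ \hfill $\square$\medskip}
\newcommand{\norm}[1]{\| #1 \|}

\begin{document}

\title{Optimal rates of adaptive set-point regulation of bounded
discrete-time nonlinear systems without excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanba proved that a discrete-time nonlinear system with an unknown parameter
can be driven exactly to a reachable target in finite time if an excitation
signal exists. In this paper, the best possible worst-case rates are determined
when no such signal is assumed. The systems have a bounded right-hand side, a
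compact finite-dimensional parameter set, a measured state and no disturbances.
The target is reachable with a controllability rank condition, in at most $N$
steps from the target itself. Its $\eps$-neighborhood can then be reached in
$2N\log_s\log(1/\eps)+O(1)$ steps if the system is $C^s$, $s>1$, and in
$2N\log^{\ast}(1/\eps)+O(1)$ steps if it is of Gevrey class, where
$\log^{\ast}$ is the iterated logarithm. Examples with one scalar parameter are
constructed for which no controller improves these bounds by more than an
additive constant, and for which exact regulation is impossible. For $C^1$ and
$C^{\infty}$ systems, the rates are $o(\log(1/\eps))$ and
$o(\log\log(1/\eps))$, and they are also best possible.
\end{abstract}

\paragraph*{keywords}
adaptive set-point regulation, discrete-time nonlinear systems, lower bounds,
excitation

\section{Introduction}
The limits of adaptive control of discrete-time nonlinear systems have been
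studied mainly in terms of the growth that feedback can stabilize in the
presence of disturbances \cite{Guo1997,Xie2000,Liu2026}. For systems without
disturbances, Hanba \cite{Hanba2015} showed that no growth condition or
canonical form is needed. If the target is reachable for each parameter and some
input sequence identifies the parameter locally, then a certainty equivalence
controller reaches the target exactly in finite time. Reachability is needed
even when the parameter is known, but the excitation signal is not. This raises
a question: how much of the conclusion can be retained without it?

Partial answers are known. Finite-time identification without persistent
excitation is possible for a class of linearly parametrized continuous-time
systems \cite{Karafyllis2016}. Generic experiments identify analytic systems,
but may fail for $C^{\infty}$ systems \cite{Sontag2002,Musavi2026}. For general
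parametrizations, the number of mistakes of a controller that uses consistent
models has been bounded in terms of a robustness margin \cite{Ho2021}; for a
margin proportional to the required accuracy $\eps$, these bounds are polynomial
in $1/\eps$. None of these works determines how the regulation time of a fixed
smooth system must grow as $\eps\rightarrow0$.

The purpose of this paper is to determine this growth for systems with a bounded
right-hand side that satisfy the reachability assumption of \cite{Hanba2015}.
With $N$ denoting the controllability horizon at the target, the answer is as
follows.
\begin{center}
\begin{tabular}{ll}
\hline
class of the system & worst-case time to accuracy $\eps$\\
\hline
$C^1$ & $o(\log(1/\eps))$\\
$C^s$, $1<s<\infty$ & $2N\log_s\log(1/\eps)+O(1)$\\
$C^{\infty}$ & $o(\log\log(1/\eps))$\\
Gevrey of order $\sigma>1$ & $2N\log^{\ast}(1/\eps)+O(1)$\\
\hline
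\end{tabular}
\end{center}
We construct one-parameter systems which show that no row can be improved, and
we then construct a controller that attains each row for every system of the
class. The leading terms do not depend on the dimensions of the state, the input
or the parameter.

These rates are faster than numerical analysis would suggest. Root-finding
iterations that use only function values have order at most two, however smooth
the function is \cite{Brent1973}. Our controller also observes only values.
However, because the parameter is finite-dimensional, the estimate can be chosen
so that it predicts as well as if all derivatives had been observed too, with a
bounded number of exceptions. The choice follows the idea of the halving
algorithm \cite{Littlestone1988}, with a fractal dimension in place of
cardinality. The analysis counts pairs of indistinguishable points, as is done
in fractal embedding theorems \cite{Sauer1991}.

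\section{Definitions and notations}
We deal with the system
\begin{equation}
 x(t+1)=f(x(t),u(t),\theta),
 \label{eq:system}
\end{equation}
where $f:\Rset^n\times\Rset^{n_u}\times\Rset^{n_\theta}\rightarrow\Rset^n$ is at
least $C^1$ and the unknown constant $\theta$ belongs to a known compact set
$\Omega$. The target state is the origin. The state reached from $x$ in $t$
steps under the input sequence $u$ is written as $\varphi(t,x;u,\theta)$. Open
and closed balls are written as $B(x,\rho)$ and $\overline{B}(x,\rho)$, and
$\log^{\ast}t$ is the number of applications of $\log$ that bring $t$ to a value
at most one.

The first assumption is that of \cite{Hanba2015}, with a name given to the
horizon at the target. Such an $N$ always exists, by the implicit function
theorem and the compactness of $\Omega$.
\begin{asm}\label{asm:reach}
For all $x$ and all $\theta\in\Omega$, there are $N'\geq1$ and an input sequence
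$u$ of length $N'$ such that $\varphi(N',x;u,\theta)=0$ and
$\partial\varphi(N',x;u,\theta)/\partial u$ has rank $n$. For $x=0$, one can
take $N'\leq N$.
\end{asm}
\begin{asm}\label{asm:bounded}
The function $f$ is bounded on $\Rset^n\times\Rset^{n_u}\times\Omega$.
\end{asm}

A \emph{controller} is any sequence of maps $(x(0),\ldots,x(t))\mapsto u(t)$. It
may depend on $f$, $\Omega$ and $\eps$, and no regularity is required of it. A
\emph{randomized controller} depends in addition on a random seed and is jointly
measurable. For a fixed $x(0)$, let $T(\eps)$ be the least $t$ such that some
controller achieves
\[
 \forall\theta\in\Omega,\ \exists t'\leq t,\ \norm{x(t')}<\eps .
\]
Constants in $O(\cdot)$ may depend on the system and on $x(0)$, but not on
$\eps$.

An excitation signal in the sense of \cite{Hanba2015} is a finite input sequence
for which the Jacobian of the state sequence with respect to $\theta$ has rank
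$n_\theta$ for all initial states and all $\theta\in\Omega$. By
\cite[Lemma~2]{Hanba2015}, it leaves a bounded number of candidates for
$\theta$, and trying each of them gives $T(\eps)=O(1)$ under our assumptions. We
do not assume that such a signal exists.

For a noninteger $s>1$, the class $C^s$ consists of the functions whose
derivatives of order $\lfloor s\rfloor$ are locally H\"older continuous with
exponent $s-\lfloor s\rfloor$. The Gevrey class $G^{\sigma}$, $\sigma>1$,
consists of the $C^{\infty}$ functions whose derivatives of each order $h$ are
bounded on every compact set by $A^{h+1}(h!)^{\sigma}$, with $A$ depending on
the set. We use the standard facts that each of our classes is closed under
products and composition, and that the solution given by the implicit function
theorem belongs to the class of the equation; see \cite{Komatsu1979,Rainer2016}
for $G^{\sigma}$.

The symbol $\chi$ denotes a $C^{\infty}$ function from $\Rset$ to $[0,1]$ that
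equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has
$\chi'\neq0$ where $0<\chi<1$. It can be chosen in any given Gevrey class. We
let $M_h=\sup|\chi^{(h)}|$, so that $M_0=1$ and $M_1\geq2$.

Assumption~\ref{asm:bounded} cannot simply be omitted. The function
\[
 f(x,u,\theta)=(x^2+2)\bigl(1-2\chi((x^2+2)(u-\theta))\bigr),
 \quad \Omega=[0,1],
\]
satisfies Assumption~\ref{asm:reach}. Starting from $x(0)=4$, the state follows
$x(t+1)=x(t)^2+2$ unless $\theta$ lies in one of a sequence of intervals, chosen
by the controller, whose total length is less than one. Hence $T(1)=\infty$.

\section{Main results}
We begin with the examples. After that, we show that the resulting lower bounds
are attained, first with exact measurements and then with sufficiently small
measurement errors.

In the examples, the parameter encodes a sequence of digits, two for each scale
$\rho_j$. The first digit deflects the state when it arrives near the origin,
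and the second deflects it when it also departs from near the origin. The
controller therefore has to spend two attempts on each scale.

Let $K_j\geq2$ $(j\geq0)$ be integers, and let $k_i=K_{\lfloor i/2\rfloor}$ and
$Q_i=\prod_{h=0}^{i}8k_h$. Define
\[
 d_i(\theta)=\sum_{a=1}^{k_i}\sum_{l\in\Zset}a\,\chi(Q_i\theta-2a-8k_il).
\]
At each point at most one term is nonzero, and $|d_i^{(h)}|\leq k_iQ_i^hM_h$.
For any digits $a_i\in\{1,\ldots,k_i\}$, the number $\theta=\sum_i2a_i/Q_i$ lies
in $[0,1]$, and $Q_i\theta\in2a_i+8k_i\Zset+[0,\frac12]$. Thus $d_i(\theta)=a_i$
for all $i$. We write $\alpha_j=d_{2j}$ and $\beta_j=d_{2j+1}$.

Suppose that positive numbers $\rho_j$ satisfy
\begin{equation}
 \rho_j\leq\frac{2^{-j}}{Q_{2j+1}},\qquad
 32M_1K_j\rho_{j+1}\leq\rho_j,\qquad
 \lim_{j\rightarrow\infty}\frac{K_j\rho_{j+1}}{\rho_j}=0,
 \label{eq:scales}
\end{equation}
and let $S=\sum_{j\geq0}S_j$, where
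\[
 S_j(z,y,\theta)=4\rho_{j+1}\,\chi(2y/\rho_j)
 \bigl(\alpha_j(\theta)+\chi(z/\rho_j)\beta_j(\theta)\bigr).
\]
For each multi-index $\gamma=(\gamma_1,\gamma_2,\gamma_3)$,
\begin{equation}
 |\partial^{\gamma}S_j|\leq
 8K_j\rho_{j+1}(2/\rho_j)^{|\gamma|}M_{\gamma_1}M_{\gamma_2}M_{\gamma_3}.
 \label{eq:derivatives}
\end{equation}
The functions $\partial_yS_j$ have disjoint supports and tend to zero uniformly,
and the same is true of $\partial_zS_j$. Moreover,
$|\partial_\theta S_j|\leq2^{-j}$ and $|S_j|\leq\rho_j/8$. Hence $S$ is $C^1$,
and $|S|\leq\frac12$ and $|\partial_yS|\leq\frac12$. These two bounds hold for
all partial sums as well. Let $G(z,v,\theta)$ be the unique solution $y$ of
\begin{equation}
 y+S(z,y,\theta)=\sin v .
 \label{eq:implicit}
\end{equation}
Then $|G|\leq\frac32$, and $G$ belongs to the same class as $S$.

To obtain the horizon $N$, we add a clock. Let $\kappa$ and $\nu$ be
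$N$-periodic functions, as smooth as $\chi$, such that on $[i-0.4,i+0.4]$,
$0\leq i<N$, we have $\nu=(i+1)\bmod N$, and $\kappa$ is $1$ for $i=0$ and $0$
otherwise. With $x=(z,q)$, $u=(u_1,u_2)$, $\Omega=[0,1]$ and $x(0)=(1,0)$, the
system is
\begin{equation}
 f(x,u,\theta)=
 \begin{pmatrix}
  \kappa(q)G(z,u_1,\theta)+(1-\kappa(q))\chi(z/4)z\\
  \nu(q)+0.2\sin u_2
 \end{pmatrix}.
 \label{eq:example}
\end{equation}

This function is bounded. From any state, $q$ can be moved within $0.4$ of an
integer in one step, and then within $0.4$ of a multiple of $N$. From there,
apply $u_1$ with $\sin u_1=S(z,0,\theta)$ and keep $u_2=0$. The origin is
reached in $N$ steps, and the Jacobian with respect to the first $u_1$ and the
last $u_2$ is diagonal and nonsingular. Thus Assumptions~\ref{asm:reach} and
\ref{asm:bounded} hold.

\begin{lemma}\label{lem:adversary}
For every controller, there is a digit sequence for which the state of
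(\ref{eq:example}) satisfies
\begin{equation}
 \forall j\geq0,\ \forall t\leq2Nj,\ \norm{x(t)}\geq\rho_j .
 \label{eq:slow}
\end{equation}
If the digits are independent and uniformly distributed, (\ref{eq:slow}) holds
with probability at least $\prod_j(1-1/K_j)^2$.
\end{lemma}

\proof
Whatever the inputs are, $q(t)$ is within $0.2$ of $t\bmod N$. Let $z_k=z(kN)$.
Then $z(t)=z_{\lceil t/N\rceil}$ and $z_{k+1}=G(z_k,v_k,\theta)$, where
$v_k=u_1(kN)$ is a function of $z_0,\ldots,z_k$.

Call a choice of $(\alpha_i,\beta_i)_{i<j}$ \emph{safe} if $z_0,\ldots,z_{2j}$
do not depend on the remaining digits and have absolute values at least
$\rho_j$. The empty choice is safe. It suffices to show that every safe choice
has at least $(K_j-1)^2$ safe extensions by $(\alpha_j,\beta_j)$.

Consider (\ref{eq:implicit}) with $S$ truncated after $S_j$. If its solution
satisfies $|y|\geq\rho_{j+1}$, then all later terms vanish at $y$, and $y$
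solves the full equation for every continuation of the digits. Otherwise, call
the solution \emph{small}. For fixed $z$ and $v$, two values of
$\alpha_j+\chi(z/\rho_j)\beta_j$ that differ by at least one cannot both give
small solutions $y$ and $y'$. Indeed, we would have
$\chi(2y/\rho_j)=\chi(2y'/\rho_j)=1$, and subtraction of the two equations would
give
\[
 4\rho_{j+1}\leq\tfrac32|y-y'|<3\rho_{j+1}.
\]

Because $|z_{2j}|\geq\rho_j$, the truncated equation for $z_{2j+1}$ does not
involve $\beta_j$. Let $y(\alpha_j)$ be its solution.

Suppose first that $|y(\alpha_j)|\geq\rho_j/2$ for some $\alpha_j$. Then $S_j$
vanishes at this solution, so $z_{2j+1}$ and $v_{2j+1}$ are the same for all
$(\alpha_j,\beta_j)$. For each $\beta_j$, at most one $\alpha_j$ gives a small
solution at the next step. This leaves at least $K_j(K_j-1)$ safe extensions.

Suppose next that $|y(\alpha_j)|<\rho_j/2$ for all $\alpha_j$. At most one of
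these solutions is small. For each of the other values of $\alpha_j$, $z_{2j+1}$
and $v_{2j+1}$ do not depend on $\beta_j$, and $\chi(z_{2j+1}/\rho_j)=1$. Hence
at most one $\beta_j$ gives a small solution at the next step. This leaves at
least $(K_j-1)^2$ safe extensions.
\qed

\begin{theorem}\label{thm:lower}
Let $N\geq1$. In each of the following cases, there are a system with $n=n_u=2$
and $\Omega=[0,1]$ that satisfies Assumptions~\ref{asm:reach} and
\ref{asm:bounded}, and an initial state, such that for all small $\eps$:
\begin{enumerate}
\item given $s>1$, $f$ is $C^s$ and $T(\eps)\geq2N\log_s\log(1/\eps)-O(1)$;
\item given $\sigma>1$, $f$ is $G^{\sigma}$ and
 $T(\eps)\geq2N\log^{\ast}(1/\eps)-O(1)$;
\item given $\omega(\eps)=o(\log\log(1/\eps))$, $f$ is $C^{\infty}$ and
 $T(\eps)\geq\omega(\eps)$;
\item given $\omega(\eps)=o(\log(1/\eps))$, $f$ is $C^1$ and
 $T(\eps)\geq\omega(\eps)$.
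\end{enumerate}
For each of these systems and each controller, there is a parameter for which
the state never equals the target. In the first three cases, for each randomized
controller, there is a parameter for which the time to enter $B(0,\eps)$ obeys
the stated bound with probability at least $\frac12$.
\end{theorem}

\proof
We use (\ref{eq:example}). By Lemma~\ref{lem:adversary}, exact regulation fails,
and
\begin{equation}
 \eps\leq\rho_j\ \Rightarrow\ T(\eps)>2Nj .
 \label{eq:lower}
\end{equation}
In the first three cases, we take $K_j=2^{j+3}$. Then
$\prod_j(1-1/K_j)^2\geq\frac12$, and the assertion on randomized controllers
follows from Fubini's theorem. In these cases, our choices will satisfy
$\rho_{j+1}\leq4^{-j}\rho_j^{s}$ for some $s>1$. Since
$\log Q_{2j+1}=O((j+1)^2)$, (\ref{eq:scales}) then holds if $\rho_0$ is small
enough.

In the first case, let $\rho_{j+1}=4^{-j}\rho_j^s$. By (\ref{eq:derivatives}),
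with interpolation between consecutive orders if $s$ is not an integer, the
$C^s$ norm of $S_j$ is $O(K_j\rho_{j+1}\rho_j^{-s})=O(2^{-j})$. Hence $S$ is
$C^s$. Moreover $\log(1/\rho_j)=O(s^j)$, and (\ref{eq:lower}) gives the bound.

In the second case, let $\tau=(\sigma-1)/2$, take $\chi\in G^{\sigma-\tau}$, and
let $\rho_{j+1}=4^{-j}\exp(-\rho_j^{-1/\tau})$. The inequality $e^y\geq y^h/h!$
at $y=t^{1/\tau}/\tau$ gives
\begin{equation}
 t^h\exp(-t^{1/\tau})\leq\tau^{\tau h}(h!)^{\tau}\quad(t>0).
 \label{eq:gevrey}
\end{equation}
Therefore (\ref{eq:derivatives}) is at most $2^{-j}A^{h+1}(h!)^{\sigma}$ for
$|\gamma|=h$ and a constant $A$, and $S$ is $G^{\sigma}$. For some $c\geq1$ and
all large $j$, $1/\rho_{j+1}\leq\exp(\rho_j^{-c})$. The numbers
$t_j=\rho_j^{-2c}$ thus satisfy $t_{j+1}\leq\exp t_j$ for large $j$. Hence
$\log^{\ast}(1/\rho_j)\leq j+O(1)$, and (\ref{eq:lower}) gives the bound.

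In the last two cases, let $s_j$ be nondecreasing and tend to infinity. In the
third case, let $s_0\geq2$ and $\rho_{j+1}=4^{-j}\rho_j^{s_j}$. The series $S$
converges in every $C^s$ norm, as in the first case. In the fourth case, let
$K_j=2$, $\rho_0=2^{-8}$, $s_0\geq\max\{2^9,64M_1\}$ and
$\rho_{j+1}=\rho_j/s_j$, so that (\ref{eq:scales}) holds. With
$\lambda(\eps)=\log\log(1/\eps)$ and $\lambda(\eps)=\log(1/\eps)$, respectively,
we have
\[
 \lambda(\rho_j)\leq\lambda(\rho_0)+j\log(2s_j).
\]
By enlarging $\omega$, we may assume that it is integer-valued and tends to
infinity. Restrict $\eps$ to an interval $(0,\eps_0)$ on which
$\omega\leq\lambda$. Because $\omega=o(\lambda)$, the numbers
$\lambda_j=\inf\{\lambda(\eps):\omega(\eps)=j\}$ satisfy
$\lambda_j/j\rightarrow\infty$. Let $s_j$ grow so slowly that
$\lambda(\rho_0)+j\log(2s_j)\leq\lambda_j$ for large $j$. Then $\eps\leq\rho_j$
for $j=\omega(\eps)$ and small $\eps$, and (\ref{eq:lower}) applies.
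\qed

We now turn to the attainability of these bounds. It is not enough to run
Algorithm~1 of \cite{Hanba2015}, which accepts any estimate that is consistent
with the data, without its excitation block. To see this, let $a_k=\exp(-2^k)$,
$c_k=a_{k+1}/\prod_{i<k}(a_i-a_k)$, and
\[
 f(x,u,\theta)=\sin u-\chi(x)\sum_{k\geq0}c_k\,
 \chi\Bigl(4(k+1)^2\bigl(\theta-\tfrac1{k+1}\bigr)\Bigr)\prod_{i<k}(a_i-x).
\]
Since $c_k\leq2^k\exp(-2^k-1)$, both assumptions hold with $N=1$, and
(\ref{eq:gevrey}) with $t=(k+1)^2$ shows that $f$ is $G^{\sigma}$ if
$\chi\in G^{\sigma-\tau}$. For $\theta=0$ and $x(0)=a_0$, the estimate $1/(k+1)$
is consistent at time $k$, and its use gives $x(k+1)=a_{k+1}$. The time is then
of order $\log\log(1/\eps)$ instead of $\log^{\ast}(1/\eps)$.

Our estimate will be a point near which the set of consistent parameters has its
full dimension. We need a dimension that is countably stable and also additive
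under products. We use the construction of the packing dimension from the box
dimension \cite{Tricot1982}, but take the limit along an ultrafilter, as is done
for pseudo-finite dimensions \cite{Hrushovski2013}.

Fix a free ultrafilter $\mathcal{U}$ on $\Nset$. For a bounded set
$A\subset\Rset^d$, let $n_l(A)$ be the number of half-open dyadic cubes of side
$2^{-l}$ that meet $A$, and define
\[
 D_0(A)=\lim_{\mathcal{U}}\frac{\log_2n_l(A)}{l},\qquad
 D(A)=\inf\Bigl\{\sup_iD_0(A_i):A\subset\bigcup_{i\in\Nset}A_i\Bigr\},
\]
where the $A_i$ are bounded. Both values are $-\infty$ for the empty set and lie
in $[0,d]$ otherwise. The function $D_0$ is additive under products and
unchanged by taking closures. The function $D$ is monotone, and its value on a
countable union is the supremum of its values on the members. We call
$\theta\in A$ a \emph{heavy point} of $A$ if $D(A\cap O)=D(A)$ for every
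neighborhood $O$ of $\theta$. A nonempty compact set has a heavy point, for
otherwise it would be a finite union of sets of smaller dimension.

\begin{lemma}\label{lem:dimension}
Let $A\subset\Rset^d$ and $A'\subset\Rset^{d'}$ be nonempty and compact.
\begin{enumerate}
\item $D(A\times A')=D(A)+D(A')$.
\item If $g:\Rset^m\times\Rset^d\rightarrow\Rset$ is $C^1$, then for almost all
 $y\in\Rset^m$,
 \[
  D\bigl(\{\pi\in A:g(y,\pi)=0,\ \partial_yg(y,\pi)\neq0\}\bigr)\leq D(A)-1 .
 \]
\end{enumerate}
\end{lemma}

\proof
Products of covers give $D(A\times A')\leq D(A)+D(A')$. Conversely, let $t<D(A)$
and $t'<D(A')$. Remove from $A$ all rational open balls $O$ with
$D(A\cap O)\leq t$. The removed part has dimension at most $t$. Hence the
remainder $F$ is nonempty and compact, and $D_0(F\cap O)\geq D(F\cap O)>t$ for
every open $O$ that meets $F$. Obtain $F'$ from $A'$ and $t'$ in the same way.
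In any countable cover of $A\times A'$, by Baire's theorem, the closure of some
member contains a nonempty set $(F\cap O)\times(F'\cap O')$ with $O,O'$ open.
This member has $D_0>t+t'$, which proves the first assertion.

By the implicit function theorem, the set $\{g=0,\partial_yg\neq0\}$ is covered
by countably many graphs $y_i=\Gamma(y',\pi)$, where $y'$ consists of the other
coordinates of $y$ and $\Gamma$ is Lipschitz. We may extend $\Gamma$ to the
whole space. Fix one graph and a nonempty bounded set $P$, and let
$P_y=\{\pi\in P:y_i=\Gamma(y',\pi)\}$. A dyadic cube of side $2^{-l}$ with
center $\pi_0$ can meet $P_y$ only if $|y_i-\Gamma(y',\pi_0)|\leq C2^{-l}$,
where $C$ is independent of $l$. Hence, on each unit cube of $\Rset^m$,
$n_l(P_y)$ is bounded by a measurable function whose integral is at most
$2C2^{-l}n_l(P)$. By Markov's inequality and the Borel--Cantelli lemma, almost
every $y$ satisfies $n_l(P_y)\leq l^22^{-l}n_l(P)$ for all large $l$, and thus
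$D_0(P_y)\leq D_0(P)-1$. Apply this to all graphs and to all members $P$ of a
sequence of covers that approaches the infimum defining $D(A)$. This proves the
second assertion.
\qed

Next, we reduce the problem to a local one. For $\theta^0\in\Omega$, take
$N'\leq N$ and an input sequence $u^0$ given by Assumption~\ref{asm:reach} at
$x=0$, and let $R$ be a right inverse of the Jacobian in that assumption. Define
\[
 \Phi(x,\xi,\theta)=\varphi(N',x;u^0+R\xi,\theta),\qquad\xi\in\Rset^n .
\]
We refer to the input sequence $u^0+R\xi$ as the block $\xi$. We write
$w=(x,\xi)$ and $\norm{w}=\norm{x}+\norm{\xi}$. Choose $a\in(0,1]$ such that
$\norm{\partial_\xi\Phi(x,\xi,\theta)-\partial_\xi\Phi(0,0,\theta)}\leq\frac14$
for $\norm{x},\norm{\xi}\leq a$ and all $\theta\in\Omega$, and let
\[
 U=\{\theta\in\Omega:\norm{\Phi(0,0,\theta)}<a/8,\
 \norm{\partial_\xi\Phi(0,0,\theta)-I}<\tfrac14\}.
\]
This is a relatively open neighborhood of $\theta^0$. We call $(\Phi,a,U)$ a
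chart, and fix finitely many charts whose sets $U$ cover $\Omega$. Let $L\geq1$
be a Lipschitz constant in $w$ on $W=\overline{B}(0,1)\times\overline{B}(0,1)$
that is valid for all these charts and all $\theta\in\Omega$. Let $b$ be the
least of the numbers $a/(8L)$.

For $\theta\in U$ and $\norm{x}\leq b$, the map $\xi\mapsto\xi-\Phi(x,\xi,\theta)$
has Lipschitz constant $\frac12$ on $\overline{B}(0,a)$ and maps
$\overline{B}(0,a/2)$ into itself. Hence $\Phi(x,\cdot,\theta)$ has a zero
$\widehat{\xi}(x,\theta)\in\overline{B}(0,a/2)$, and
\begin{equation}
 \norm{\xi-\widehat{\xi}(x,\theta)}\leq2\norm{\Phi(x,\xi,\theta)}
 \quad(\norm{\xi}\leq a).
 \label{eq:root}
\end{equation}
By the \emph{consistent set}, we mean the set of parameters in $\Omega$ that
reproduce all transitions observed so far. It is compact and contains the true
parameter.

\begin{lemma}\label{lem:preparation}
Under Assumptions~\ref{asm:reach} and \ref{asm:bounded}, for every sufficiently
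small $\eta>0$, there is a procedure of duration bounded uniformly in $\theta$
after which:
\begin{enumerate}
\item for each chart, each block in a finite $\eta$-net of $\overline{B}(0,a)$
 has been applied at some state in $B(0,\eta)$;
\item the state is in $B(0,\eta)$;
\item the consistent set is contained in the set $U$ of one chart.
\end{enumerate}
\end{lemma}

\proof
All states lie in a fixed compact set $X$. By the implicit function theorem and
the compactness of $X\times\Omega$, the sequences that steer $x\in X$ to the
origin can be chosen with bounded length and amplitude, as in
\cite[Lemma~1]{Hanba2015}. By uniform continuity, there is $\eta'>0$ such that a
sequence chosen for $\theta'$ ends in $B(0,\eta)$ whenever
$\norm{\theta-\theta'}\leq\eta'$. Trying the points of a finite $\eta'$-net of
$\Omega$ in turn, we reach $B(0,\eta)$ from any state in $X$ in bounded time. By
doing so before each of the required blocks and once more at the end, we obtain
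the first two properties.

Suppose that the third property fails along a sequence $\eta_l\rightarrow0$,
with true parameters $\theta_l$. We may assume that $\theta_l$ converges to a
point $\theta$ in the set $U$ of some chart. Choose consistent parameters
$\theta_l'\notin U$; we may assume that they converge to
$\theta'\in\Omega\setminus U$. By the first property and continuity,
$\Phi(0,\cdot,\theta')=\Phi(0,\cdot,\theta)$ on $\overline{B}(0,a)$. This
implies $\theta'\in U$, which is a contradiction.
\qed

Let $r=\lfloor s\rfloor$ when $f$ is treated as a $C^s$ function, $s\geq1$, and
let $r=\infty$ in the Gevrey case. The \emph{jet} of $\theta$ at $w$ is the
family of all partial derivatives of $\Phi(\cdot,\theta)$ at $w$ of order at
most $r$. We say that $(\theta,\theta')$ is \emph{split} at $w$ if
$\Phi(w,\theta)=\Phi(w,\theta')$ but the two jets differ. The next lemma shows
that split pairs are rare after two generic blocks.

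\begin{lemma}\label{lem:split}
Fix a chart, a nonempty compact set $V\subset U$, and $x$ with $\norm{x}\leq b$.
There is a null set $E(V,x)\subset B(0,a)\times B(0,a)$ such that, for every
other $(\xi,\xi')\in B(0,a)\times B(0,a)$, the pairs
$(\theta,\theta')\in V\times V$ that are split at $(\Phi(x,\xi,\theta),\xi')$
form a set of dimension $D$ at most $2D(V)-1$.
\end{lemma}

\proof
Let $y=(\xi,\xi')$, $\pi=(\theta,\theta')$ and
$w(y,\theta)=(\Phi(x,\xi,\theta),\xi')$. For each component $\Phi^i$ and each
multi-index $\gamma$ with $|\gamma|<r$, the function
\[
 g(y,\pi)=(\partial_w^{\gamma}\Phi^i)(w(y,\theta),\theta)
 -(\partial_w^{\gamma}\Phi^i)(w(y,\theta),\theta')
\]
is $C^1$. There are countably many such functions. If $\pi$ is split at
$w(y,\theta)$, take a nonzero derivative of
$\Phi(\cdot,\theta)-\Phi(\cdot,\theta')$ of the lowest order at this point. Its
order is at least one. Removing one differentiation gives a function $g$ with
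$g(y,\pi)=0$. Moreover $\partial_yg(y,\pi)\neq0$, because $\partial w/\partial y$
is nonsingular for $\theta\in U$ and $\norm{\xi}<a$. The assertion follows from
Lemma~\ref{lem:dimension}, applied to $V\times V$.
\qed

The algorithm is a certainty equivalence scheme with two modifications. The
estimate is a heavy point, and the input is moved slightly to avoid a null set.
The constant $\eta$, which does not depend on $\eps$, is specified in the proof
of Theorem~\ref{thm:upper}.

\begin{alg}\label{alg:main}\rm
\ \\
\noindent{\bf(Initialization)}
Run the procedure of Lemma~\ref{lem:preparation}. Let $x_0$ be the resulting
state and $V_0$ the consistent set, select a chart with $V_0\subset U$, and let
$k=0$.

\noindent{\bf(Loop)}
\begin{algorithmic}
\WHILE{$\norm{x_k}\geq\eps$}
\STATE Choose a heavy point $\theta_k$ of $V_k$;
\STATE Choose $\xi_k$ such that:
\STATE $\bullet$ $\norm{\xi_k-\widehat{\xi}(x_k,\theta_k)}<\min\{\eps/(2L),a/2\}$,
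\STATE $\bullet$ $\{\xi':(\xi_k,\xi')\in E(V_k,x_k)\}$ is a null set,
\STATE $\bullet$ $(\xi_{k-1},\xi_k)\notin E(V_{k-1},x_{k-1})$, if $k\geq1$;
\STATE Apply the block $\xi_k$, and let $x_{k+1}$ be the resulting state;
\STATE Let $V_{k+1}=\{\theta'\in V_k:\Phi(x_k,\xi_k,\theta')=x_{k+1}\}$ and
 $k=k+1$;
\ENDWHILE
\end{algorithmic}
\end{alg}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asm:reach} and \ref{asm:bounded}, for every initial
state, as $\eps\rightarrow0$:
\begin{enumerate}
\item if $f$ is $C^s$, $s>1$, then $T(\eps)\leq2N\log_s\log(1/\eps)+O(1)$;
\item if $f$ is $G^{\sigma}$, $\sigma>1$, then
 $T(\eps)\leq2N\log^{\ast}(1/\eps)+O(1)$;
\item if $f$ is $C^{\infty}$, then $T(\eps)=o(\log\log(1/\eps))$;
\item if $f$ is $C^1$, then $T(\eps)=o(\log(1/\eps))$.
\end{enumerate}
\end{theorem}

\proof
The third assertion follows from the first by taking $s$ large, so we treat the
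other three. Block $k$ of Algorithm~\ref{alg:main} is feasible as long as
$\norm{x_0},\ldots,\norm{x_k}\leq b$. Indeed, the second condition on $\xi_k$
holds almost everywhere by Fubini's theorem, and the third holds almost
everywhere by the choice of $\xi_{k-1}$. The bound on the states is verified
below. Let $w_k=(x_k,\xi_k)$.

We first count the blocks in which the estimate has a wrong jet. Call block
$k\geq2$ \emph{good} if some $\theta'\in V_{k+1}$ has the same jet as $\theta_k$
at $w_{k-1}$. Call the other blocks $k\geq1$ \emph{bad}. Let $k\geq2$ be bad.
The jet at $w_{k-1}$ depends continuously on the parameter in the product
topology, so the jets of $V_{k+1}$ form a compact set that does not contain the
jet of $\theta_k$. Hence $\theta_k$ has a compact neighborhood $F$ in $V_k$ whose
jets all lie outside that set. All parameters in $V_k$ give the value $x_k$ at
$w_{k-1}$. Therefore every $(\theta',\theta'')\in V_{k+1}\times F$ is split at
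\[
 w_{k-1}=(\Phi(x_{k-2},\xi_{k-2},\theta'),\xi_{k-1}).
\]
Since $\theta_k$ is heavy, $D(F)=D(V_k)$. Lemmas~\ref{lem:dimension} and
\ref{lem:split} give $D(V_{k+1})+D(V_k)\leq2D(V_{k-2})-1$, that is,
\[
 \bigl(D(V_{k-2})-D(V_k)\bigr)+\bigl(D(V_{k-2})-D(V_{k+1})\bigr)\geq1 .
\]
The sequence $D(V_k)$ is nonincreasing and lies in $[0,n_\theta]$. Thus the
left-hand side is nonnegative for every $k$, and its sum over $k$ is at most
$5n_\theta$. Consequently, at most $P=5n_\theta+1$ of the executed blocks are
bad.

Next, we estimate the effect of one block. Let $h$ be a positive nondecreasing
function on $(0,\infty)$ such that, in every chart,
$\norm{\Phi(w',\theta')-\Phi(w',\theta'')}\leq h(\rho)$ whenever
$\theta',\theta''\in\Omega$ have the same jet at $w$, $w,w'\in W$, and
$\norm{w'-w}\leq\rho$. By Taylor's formula, we can take
\begin{equation}
 h(\rho)=o(\rho),\qquad h(\rho)=C\rho^s,\qquad
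 h(\rho)=C\exp(-\rho^{-1/(\sigma-1)}/C)
 \label{eq:flat}
\end{equation}
in the classes $C^1$, $C^s$ and $G^{\sigma}$, respectively. In the last case,
the remainder of order $i$ is at most $A(A\rho\,i^{\sigma-1})^i$ for a constant
$A$, and we take $i=\lfloor(eA\rho)^{-1/(\sigma-1)}\rfloor$.

Suppose that the algorithm does not stop at $x_{k+1}$. Then
$\norm{\Phi(w_k,\theta_k)}\leq\eps/2\leq\norm{x_{k+1}}/2$, and hence
\begin{equation}
 \norm{x_{k+1}}\leq2\norm{\Phi(w_k,\theta')-\Phi(w_k,\theta_k)}
 \quad(\theta'\in V_{k+1}).
 \label{eq:error}
\end{equation}
For $k=0$, the difference $\Phi(\cdot,\theta')-\Phi(\cdot,\theta_0)$ vanishes at
a point within $3\eta$ of $w_0$, by Lemma~\ref{lem:preparation}. Thus
$\norm{x_1}\leq12L\eta$. For $k\geq1$, let
$m_k=\max\{\norm{x_{k-1}},\norm{x_k}\}$. Because $\Phi(w_{k-1},\theta_k)=x_k$,
we have $\norm{\Phi(x_k,\xi_{k-1},\theta_k)}\leq3Lm_k$. By (\ref{eq:root}) and
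$\eps\leq m_k$,
\[
 \norm{w_k-w_{k-1}}\leq2m_k+6Lm_k+\frac{\eps}{2L}\leq9Lm_k .
\]
The difference in (\ref{eq:error}) vanishes at $w_{k-1}$. Therefore, with
$H(\rho)=2h(9L\rho)$,
\begin{equation}
 \norm{x_{k+1}}\leq36L^2m_k\ \mbox{ always},\qquad
 \norm{x_{k+1}}\leq H(m_k)\ \mbox{ if block $k$ is good}.
 \label{eq:step}
\end{equation}

Choose $\delta_0\leq b$ such that $H(\rho)\leq\rho/2$ on $(0,\delta_0]$, and let
$\delta_{j+1}=H(\delta_j)$. Let $c$ be an integer with $2^c\geq(36L^2)^2$. Fix
$\eta$ so small that Lemma~\ref{lem:preparation} applies and
$12L\eta\leq\delta_{Pc}$. Then $m_1\leq\delta_{Pc}$.

Group the blocks into pairs $(1,2),(3,4),\ldots$, and suppose that
$m_k\leq\delta_j$ at the start of a pair. If both blocks are good,
(\ref{eq:step}) gives $m_{k+1}\leq\delta_j$ and $m_{k+2}\leq\delta_{j+1}$.
Otherwise, both $m_{k+1}$ and $m_{k+2}$ are at most
$2^c\delta_j\leq\delta_{j-c}$, provided that $j\geq c$. The index $j$ starts at
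$Pc$, and at most $P-1$ pairs with a bad block can precede a pair with a bad
block. Hence the proviso always holds. By induction, the states remain in
$\overline{B}(0,b)$, and after $i\geq P$ pairs we have
$m_{2i+1}\leq\delta_{i-P}$ unless the algorithm has stopped. Each block takes at
most $N$ steps, so
\[
 T(\eps)\leq2NJ(\eps)+O(1),\qquad J(\eps)=\min\{j:\delta_j<\eps\}.
\]

It remains to insert (\ref{eq:flat}). In the class $C^1$,
$\delta_{j+1}/\delta_j\rightarrow0$, and $J(\eps)=o(\log(1/\eps))$. In the class
$C^s$, write $H(\rho)=A^{s-1}\rho^s$. Then $A\delta_j=(A\delta_0)^{s^j}$ with
$A\delta_0<1$, and $J(\eps)\leq\log_s\log(1/\eps)+O(1)$. In the class
$G^{\sigma}$, there is $\gamma>0$ such that
$1/\delta_{j+1}\geq\exp(\delta_j^{-2\gamma})$ for large $j$. The numbers
$t_j=\delta_j^{-\gamma}$ then satisfy $t_{j+1}\geq\exp t_j$ for large $j$, and
$J(\eps)\leq\log^{\ast}(1/\eps)+O(1)$.
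\qed

Algorithm~\ref{alg:main} uses exact measurements and nonconstructive choices. We
finally show that, for each $\eps$, the same time is achieved by a finite
decision tree that reads the state with finite accuracy. The accuracy depends on
the system and on $\eps$.

\begin{theorem}\label{thm:inexact}
If $T(\eps)<\infty$, there are $\mu>0$ and a controller with finitely many input
values that brings the state into $B(0,\eps)$ within $T(\eps)$ steps for all
$\theta\in\Omega$, even if each measurement of the state has an error of norm at
most $\mu$.
\end{theorem}

\proof
We prove the following by induction on $t$. Suppose that a controller with exact
measurements succeeds within $t$ steps for all initial pairs $(x,\theta)$ in a
compact set $Z\subset\Rset^n\times\Omega$. Then, for some $\mu>0$, a controller
of the required kind succeeds within $t$ steps for all pairs in
$\Rset^n\times\Omega$ within distance $\mu$ of $Z$. The theorem is the case
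$Z=\{x(0)\}\times\Omega$.

For $t=0$, this holds because $B(0,\eps)$ is open. Let $t\geq1$, and let $x$ be
in the projection $X$ of $Z$ to $\Rset^n$. There is a controller of the required
kind, with a tolerance $\mu_x$, that succeeds on a neighborhood $O_x$ of the
slice $Z\cap(\{x\}\times\Omega)$. This is trivial if $\norm{x}<\eps$. Otherwise,
apply the input that the exact controller chooses at $x$, and use the induction
hypothesis for the image of the slice together with the continuity of $f$.

By compactness, we can decrease $\mu_x$ so that $O_x$ contains every
$(x',\theta)$ that is within $\mu_x$ of $Z$ and has $\norm{x'-x}\leq4\mu_x$.
Cover $X$ by finitely many balls $B(x,\mu_x)$, and let $\mu$ be the least of
their radii. If $(x',\theta)$ is within $\mu$ of $Z$ and $y$ is a measurement of
$x'$, then one of the centers satisfies $\norm{y-x}\leq3\mu_x$. For any such
center, $(x',\theta)\in O_x$, and we run the controller that belongs to $x$.
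\qed

\section{Conclusion}
We have determined how far the results of \cite{Hanba2015} extend to systems
without an excitation signal. Exact finite-time regulation does not extend, even
to bounded Gevrey systems with one parameter. For bounded systems, approximate
regulation does extend. In the classes $C^s$, $s>1$, and $G^{\sigma}$, its
worst-case cost is fixed up to an additive constant by the smoothness and by the
horizon at the target.

Some limitations should be noted. The lower bounds are worst-case statements,
and the parameters used to prove them lie in a Cantor set. The additive
constants in the upper bounds include a search over the parameter set and may be
very large. Theorem~\ref{thm:inexact} gives no estimate of the measurement
accuracy, and disturbances have not been considered. How the accuracy and the
amount of computation must depend on $\eps$ at the optimal rate remains open.

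\end{document}
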